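# Knowledge vs. Experience in a Crowd: The Square-Root Limit of Estimator Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiggundu, Han and Schotten argue that a learned waiting-time feed with sublinear error is asymptotically as good as the Markov estimator for an impatient tenant facing two M/M/1 queues. We determine how far this robustness extends when all tenants jockey on a periodic broadcast of the feed. For unbiased errors of size $\sigma(x)$ at waiting time $x$, the system keeps its full capacity if and only if $\int^\infty dx/\sigma^2(x)=\infty$. An error of order $\sqrt n\log n$ at backlog $n$ therefore destabilizes two queues that are stable both under the Markov feed and without jockeying. At error $\sqrt n$, the constant changes the heavy-traffic exponent: a feed that averages $\beta n$ fresh service samples gives mean backlog $(1-\rho)^{-\max(1,1/\beta)+o(1)}$ at load $\rho$. Sublinear error does preserve capacity if the feed is unbiased on the logarithmic scale.

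## I. Introduction

Jockeying is a classical way of pooling parallel servers [1], and the value of the queue information that drives it has long been studied [2], [3]. When customers migrate one at a time on current information, the system is stable at every load below capacity [4]. Shared information is more delicate. Periodic bulletins make arrivals herd [5], and protocols for simultaneous migration damp the moves to prevent overshooting [6].

The effect of estimation error is best understood when jobs are routed once, on arrival. There, bounded mean error preserves stability [7] and accuracy can be traded against message rate [8], while misrouting with a fixed probability can cause instability [9]. These results do not cover errors that grow with the backlog and act repeatedly on jobs already waiting.

### A. Motivation

Kiggundu, Han and Schotten [10] compare *knowledge*, the Markov estimate of the wait $W_i(n)$ behind $n$ requests, with *experience*, a learned estimate $\widehat W_i(n)$. Their robustness theorem assigns the two the same limits whenever

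$$|\widehat W_i(n)-W_i(n)|/n\xrightarrow{\ \mathbb P\ }0. \tag{1}$$

They give errors of order $\sqrt n$ as a typical admissible case.

That theorem follows one tenant with fixed patience. Its proof charges the tenant the whole wait in its first queue, so the limit is abandonment whatever the feed reports. The same paper raises, but does not analyze, the externalities of jockeying and the cadence of updates. We ask whether (1) still makes the feeds interchangeable when all tenants act on periodic bulletins, as they do in [11].

### B. Contribution of this Paper

- **Lower bound.** If $\int^\infty dx/\sigma^2(x)<\infty$, a fixed fraction of capacity is lost. No positive update interval, fixed switching threshold or reneging rule avoids a loss.
- **Matching converse.** If the integral diverges, every load below one is stable.
- **Exact exponent at the boundary.** A sample-mean feed attains the heavy-traffic exponent of the Markov feed with one sample per queued request. It fails to do so with any smaller fixed ratio.
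- **Design guidance.** Calibration on the logarithmic scale restores full capacity under sublinear root-mean-square error.

The mechanism is a queueing form of volatility-induced stationarity, known for diffusions [12], and our power-law test functions follow Lamperti [13]. To our knowledge, the capacity criterion and the heavy-traffic exponent are new.

Section II gives the model and the theorems, Section III applies them to concrete feeds, and Section IV concludes. Proofs are in the Appendix.

## II. System Modeling

### A. Setup and Assumptions

Two initially empty FCFS queues have exponential service rates $\mu_1,\mu_2$, equal or not, and Poisson arrival rates $\lambda_i=\rho\mu_i$ with $0<\rho\le1$. Write $\mu=\mu_1+\mu_2$ and $\varepsilon=1-\rho$. Without jockeying, both queues are stable for every $\rho<1$.

Each tenant has an i.i.d. total-time patience $T$, which a switch does not reset. The tenant reneges if it has not been served within $T$ of entry. We allow $T=\infty$.

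Bulletins appear at times $t\Delta$, $t=0,1,\dots$, and the intervals between them are *slots*. Just before bulletin $t$, let $\mathcal F_t$ be the history and $Q_i$ the number of tenants in queue $i$. Put

$$x_i=Q_i/\mu_i,\qquad N=Q_1+Q_2,\qquad L=\min(x_1,x_2).$$

The feed produces estimates $Y_i\ge0$ of the wait at the tail of each queue. Future arrivals, services and residual patience times are not available to it.

The bulletin advertises the queue $j$ with the smaller estimate, with ties going to queue 1. A tenant with $k$ requests ahead of it in the other queue $i$ jockeys if $k/\mu_i>Y_j+h$. Here $h\ge0$ is a fixed switching threshold, and $h=0$ is the plain comparison of estimated waits used in [10]. The moves are simultaneous, so just after them

$$Q_i^+=\min\{Q_i,\ \lfloor\mu_i(Y_j+h)\rfloor+1\},\qquad Q_j^+=N-Q_i^+. \tag{2}$$

We use three performance measures:

- The mean backlog is $\bar N=\limsup_{t\to\infty} t^{-1}\sum_{u<t}\mathbb E N(u)$.
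- The throughput $\bar D$ is the upper limit of expected completions per unit time.
- The reneging fraction $P_{\rm reneg}$ is the long-run ratio of expected abandonments to expected arrivals. Our bounds on it hold for every limit point.

### B. Model of the Knowledge: Markov Feed

The Markov feed publishes $Y_i=x_i$. Even this feed creates a herd. With unit rates and $h=0$, and ignoring arrivals and services, successive bulletins map $(100,10)$ to $(11,99)$ and then to $(98,12)$.

The herd moves back and forth, but the level $L$ never falls at a bulletin. Under a noisy feed, the new level is approximately the *estimate* of the old level. Errors then accumulate from one bulletin to the next.

### C. Model of the Experience: Noisy Feed

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\sigma:[0,\infty)\to[1,\infty)$ be nondecreasing and regularly varying, with $\sigma(x)=o(x)$. A feed has *accuracy* $\sigma$ if

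$$\mathbb E_t(Y_i-x_i)^2\le\sigma^2(x_i),\qquad i=1,2. \tag{3}$$

Since $W_i(n)$ has variance $n/\mu_i^2$, every such feed satisfies (1).

The feed is *unbiased* if $\mathbb E_tY_i=x_i$. It is *nondegenerate* if there are $\eta>0$ and $x_0$ such that $\mathbb E_t|Y_i-x_i|\ge\eta\sigma(x_i)$ whenever $x_i\ge x_0$. The two errors may be dependent, and their laws may depend on the history. Define

$$S(M)=\int_0^M\frac{dx}{\sigma^2(x)},\qquad 0\le M\le\infty.$$

Our concrete example is the *mini-batch feed*. When $Q_i=k\ge1$, it draws $m(k)$ fresh independent $\mathrm{Exp}(\mu_i)$ samples and publishes $k$ times their average. It publishes zero for an empty queue.

**Theorem II.1 (Lost capacity).** *Let the feed be unbiased and nondegenerate, with unbounded accuracy function $\sigma$. Put $\Gamma=16(h+\Delta+1/\mu_{\min})/\eta^2$. There is $c>0$ such that, for every $\rho\le1$ and every nonanticipating reneging rule,*

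$$\bar D/\mu\ \le\ 1-c\,e^{-\Gamma S(2\bar N/\mu)}. \tag{4}$$

*In particular:*

1. *Suppose $S(\infty)<\infty$ and $\rho>1-c_*$, where $c_*=ce^{-\Gamma S(\infty)}$. Every patience law with finite mean gives $P_{\rm reneg}\ge1-(1-c_*)/\rho>0$. If $T=\infty$, then $\mathbb EN(t)$ grows linearly.*
2. *Suppose $\sigma^2(x)/x\to\infty$ and $T=\infty$. Then $\varepsilon^r\bar N\to\infty$ as $\varepsilon\downarrow0$, for every $r$.*

The level behaves like a martingale with steps of size $\sigma(L)$, plus a bounded drift. When $S(\infty)<\infty$, it spends a positive fraction of time near zero, however large the backlog is. One server then idles while the herd waits at the other.

*Proof: see Appendix.*

**Theorem II.2 (Full capacity).** *Let the feed have accuracy $\sigma$, and assume one of the following:*

1. *$\mathbb E_tY_i\ge x_i$ for $i=1,2$, and $S(\infty)=\infty$.*
2. *$\mathbb E_t\log Y_i\ge\log x_i$ whenever $x_i>0$.*

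*Fix $\rho<1$. Then $\bar N$ is bounded uniformly over exponential patience laws with mean $\bar T\in(0,\infty]$, and $P_{\rm reneg}=O(1/\bar T)$.*

Thus, for the feeds of Theorem II.1, patient tenants have finite mean backlog at every $\rho<1$ **if and only if** $S(\infty)=\infty$. The same test decides whether reneging vanishes at every such load as $\bar T\to\infty$.

*Proof: see Appendix.*

**Theorem II.3 (Heavy-traffic exponent).** *Let $h=0$ and $T=\infty$, with any $\mu_1,\mu_2,\Delta>0$. The Markov feed has $\bar N=\Theta(1/\varepsilon)$ as $\varepsilon\downarrow0$. For $\beta>0$, the mini-batch feed with $m(k)=\lceil\beta k\rceil$ has*

$$\lim_{\varepsilon\downarrow0}\frac{\log\bar N}{\log(1/\varepsilon)}=\max\Big(1,\frac1\beta\Big).$$

With unit rates, the rounding in (2) raises the level by about $1/2$ per bulletin, against a noise variance of $L/\beta$. This suggests an idle fraction of order $N^{-\beta}$, which must fall to order $\varepsilon$ before the backlog stops growing.

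*Proof: see Appendix.*

## III. Results for Concrete Feeds

The mini-batch feed is unbiased, with standard deviation $x_i/\sqrt{m(Q_i)}$. For the batch sizes below, the central limit theorem shows that it is nondegenerate with $\sigma$ of this order. Every row satisfies (1). The outcomes, stated for $h=0$ and $T=\infty$, follow from the theorems.

| Batch size $m(k)$ | Error order | Outcome |
|---|---|---|
| $\lceil k^\theta\rceil$, $0<\theta<1$ | $k^{1-\theta/2}$ | unstable at some $\rho<1$ |
| $\lceil k/\log^2(k+2)\rceil$ | $\sqrt k\log k$ | unstable at some $\rho<1$ |
| $\lceil k/\log(k+2)\rceil$ | $\sqrt{k\log k}$ | stable, with $\bar N$ superpolynomial in $1/\varepsilon$ |
| $\lceil\beta k\rceil$, $\beta<1$ | $\sqrt k$ | $\bar N=\varepsilon^{-1/\beta+o(1)}$ |
| $\lceil\beta k\rceil$, $\beta\ge1$ | $\sqrt k$ | $\bar N=\varepsilon^{-1+o(1)}$ |

A small correction repairs the first two rows. By the standard digamma bound, the logarithm of an average of $m$ unit exponentials has mean at least $-1/m$. Multiplying each estimate by $e^{1/m(k)}$ therefore gives condition 2 of Theorem II.2 and restores full capacity. The correction has order $k/m(k)$, which is negligible beside the error $k/\sqrt{m(k)}$.

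## IV. Conclusion and Outlook

When all tenants follow a broadcast feed, sublinear error does not make experience equivalent to knowledge. For unbiased feeds, capacity survives only slightly beyond square-root error, and the backlog exponent already changes at square-root error. The same feeds keep full capacity after logarithmic calibration.

The results assume myopic tenants and arrival rates proportional to service rates. The lower bounds concern errors that are unbiased given the past. We do not claim that the particular actor–critic of [10] has such errors. The constant $c_*$ is not optimized and may be small. Its true size, and the criterion for three or more queues, remain open.

## Appendix

Put $a=1/\mu_{\min}$. Generate services by Poisson streams of *opportunities* with rates $\mu_i$. An opportunity is wasted if its queue is empty. Let $s$ be a queue attaining $L$, let $\ell$ be the other queue, and set

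$$Z=\frac{\lfloor\mu_\ell(Y_s+h)\rfloor+1}{\mu_\ell}\in(Y_s,\ Y_s+h+a].$$

If $i$ is the queue that is not advertised, (2) gives

$$x_i^+\le\min(Y_1,Y_2)+h+a,\qquad L^+\ge\min(L,Y_1,Y_2). \tag{5}$$

Within a slot, arrivals and services at queue $i$ have generator

$$\mathcal A_i\varphi(q)=-\varepsilon\mu_i[\varphi(q)-\varphi(q-1)]+\rho\mu_i[\varphi(q+1)-2\varphi(q)+\varphi(q-1)] \tag{6}$$

for $q\ge1$, and $\mathcal A_i\varphi(0)=\rho\mu_i[\varphi(1)-\varphi(0)]$.

**Lemma 1 (Waste).** *Let the feed be unbiased and let $x_*>0$. There is $p_0>0$, independent of $\rho$ and of reneging, such that on $\{L\le x_*\}$ the conditional expected waste in the next slot is at least $p_0$.*

*Proof.* With conditional probability at least $1/2$, we have $Y_s\le2x_*$. By (5), one queue then keeps at most $n_*=\lceil\mu_{\max}(2x_*+h+a)\rceil$ tenants. It wastes an opportunity if it gets no arrivals and more than $n_*$ opportunities. Take $p_0=\frac12e^{-\mu_{\max}\Delta}\Pr\{\mathrm{Poisson}(\mu_{\min}\Delta)>n_*\}$. ∎

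**Lemma 2 (Herd).** *There is $C_1=C_1(\mu_1,\mu_2,h)$ such that the following hold for $M\ge1$, $M'\ge2M$ and $N\ge C_1M'$.*

*(a) If $L\ge M'$ and $Y_i\ge x_i/2$ for both $i$, then $L^+\ge M$.*

*(b) If $L<M'$, then $x_\ell\ge8M'$. If also $Y_s<x_\ell/2<Y_\ell$, then $x_\ell^+=Z$ and $x_s^+\ge M$.*

*Proof.* Part (a) follows from (5). In (b), $Q_\ell\ge(C_1-\mu_{\max})M'$, which gives the first claim for large $C_1$. On the stated event, $s$ is advertised and, for large $C_1$, $Z\le x_\ell/2+h+a\le3x_\ell/4$. Hence $x_\ell^+=Z$, and at least $Q_\ell/4\ge\mu_sM$ tenants move. ∎

**Lemma 3 (Drift).** *Let $V$ be a function of the state with $N-N_1\le V\le N$. Suppose that whenever $N(t)\ge N_0$,*

$$V(t+1)\le V(t)+\xi_t,\qquad \mathbb E_t\xi_t\le-d<0,\qquad \mathbb E_t\xi_t^2\le J.$$

*Then $\bar N\le N_0+N_1+(J+J_0)/(2d)$, where $J_0=\mu\Delta+(\mu\Delta)^2$.*

*Proof.* Put $U=\max(V-N_0,0)$. If $N(t)\ge N_0$, then $U(t+1)^2\le U(t)^2+2U(t)\xi_t+\xi_t^2$. Otherwise $U(t)=0$, and $U(t+1)$ is at most the number of arrivals in the slot. In both cases,

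$$\mathbb E_tU(t+1)^2-U(t)^2\le-2dU(t)+J+J_0.$$

Take expectations, sum over $t$, and use $N\le U+N_0+N_1$. ∎

### Proof of Theorem II.1

**Test function.** If $S(2\bar N/\mu)=\infty$, then (4) is trivial. Otherwise choose a finite $M>2\bar N/\mu$ when $\bar N<\infty$, and $M=\infty$ when $\bar N=\infty$. In both cases $S(M)<\infty$.

Put $b=h+a+\Delta$, and extend $\sigma$ by $\sigma(0)$ to negative arguments. Define $f$ on $[-b,\infty)$ by $f(-b)=0$ and

$$1+f'(x)=\exp\Big(\Gamma\int_{x\wedge M}^M\frac{du}{\sigma^2(u)}\Big).$$

Then $f$ is nonnegative, nondecreasing and concave, and $1+f'\le B:=e^{\Gamma(b+S(M))}$. Below $M$, we have $-f''=\Gamma(1+f')/\sigma^2$ almost everywhere, and this function is nonincreasing.

**Drift.** By (5), $L(t+1)$ is at most $Y_s+h+a$ plus $1/\mu_i$ times the number of arrivals to the non-advertised queue $i$. This holds under any reneging rule. Given the bulletin, the last term has mean $\rho\Delta\le\Delta$. Jensen's inequality therefore gives

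$$d_t:=\mathbb E_tf(L(t+1)-b)-f(L-b)\le\mathbb E_tf(Y_s)-f(L)+bf'(L-b). \tag{7}$$

Concavity always gives $\mathbb E_tf(Y_s)\le f(L)$. For $x_0\le L\le M$ we can say more, because

$$f(y)\le f(L)+f'(L)(y-L)-\frac{\Gamma(1+f'(L))}{2\sigma^2(L)}(L-y)_+^2.$$

Unbiasedness and nondegeneracy give $\mathbb E_t(L-Y_s)_+\ge\eta\sigma(L)/2$. Since $\Gamma\eta^2/8=2b$, it follows that

$$\mathbb E_tf(Y_s)-f(L)\le-2b(1+f'(L)). \tag{8}$$

Choose $x_*\ge\max(x_0,1)$, independently of $M$, with $\exp\{\Gamma b/\sigma^2(x_*-b)\}\le3/2$. For $L>x_*$, we then have $1+f'(L-b)\le\frac32(1+f'(L))$. By (7) and (8):

- $d_t\le-3b/2$ if $x_*<L\le M$;
- $d_t\le b/2$ if $L>\max(x_*,M)$;
- $d_t\le b(B-1)$ in every state.

Together these give

$$d_t/b\le-\tfrac32+2\cdot\mathbf 1\{L>M\}+(B+\tfrac12)\mathbf 1\{L\le x_*\}.$$

**Averaging.** The partial sums of $\mathbb Ed_t$ are nonnegative, since $f\ge0$ and $L(0)=0$. Because $L\le N/\mu$, the time average of $\Pr\{L>M\}$ is eventually at most $1/2$. The time average of $\Pr\{L\le x_*\}$ is therefore eventually at least $1/(3B)$.

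Lemma 1 gives $\bar D\le\mu-p_0/(3B\Delta)$. Letting $M\downarrow2\bar N/\mu$ in the finite case proves (4) with $c=p_0e^{-\Gamma b}/(3\mu\Delta)$.

**Consequences.** Arrivals equal completions plus abandonments plus backlog. For patience with finite mean, $\mathbb EN(t)\le\rho\mu\,\mathbb ET$. Statement 1 now follows from $\bar D\le(1-c_*)\mu$.

For statement 2, finite $\bar N$ forces $\bar D=\rho\mu$, so $S(2\bar N/\mu)\ge\Gamma^{-1}\log(c/\varepsilon)$. The hypothesis gives $S(M)=o(\log M)$, and the claim follows. ∎

### Proof of Theorem II.2

**Test function.** For each $\zeta>0$ we construct a concave nondecreasing $g$ with the following properties:

- $g(x)=x$ on $[0,a]$, and $g$ is constant beyond some $M\ge1$;
- $g'$ varies by at most $\zeta$ on every interval of length $a$;
- $\mathbb E_tg(Y_i)\ge g(x_i)-\zeta$ in every state.

*Under condition 1*, take $g(0)=0$ and

$$g'(x)=\Big(1-\zeta'\int_a^{x\vee a}\frac{du}{\sigma^2(u)}\Big)_+ .$$

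This vanishes eventually because $S(\infty)=\infty$. Also $|g''|\le\zeta'/\sigma^2\le\zeta'$.

Divergence of $S$ forces the index $\alpha$ of $\sigma$ to be at most $1/2$. Karamata's theorem [14] then gives

$$\int_0^x \frac{u\,du}{\sigma^2(u)}\sim \frac{x^2}{(2-2\alpha)\sigma^2(x)}.$$

Use this for $y<x/2$, and the boundedness of $\sigma(x)/\sigma(x/2)$ for $y\ge x/2$. We obtain, with $C$ depending only on $\sigma$,

$$\int_x^y\frac{y-u}{\sigma^2(u)}\,du\le C\frac{(y-x)^2}{\sigma^2(x)}\qquad(x,y\ge0).$$

Taylor's formula and (3) give $\mathbb E_tg(Y_i)\ge g(x_i)-C\zeta'$. Take $\zeta'=\zeta/\max(a,C)$.

*Under condition 2*, let $M>K\ge\max(a,1)$. Put $g_\infty(x)=x$ for $x\le K$, and $g_\infty(x)=K+K\log(x/K)$ otherwise. This is a convex increasing function of $\log x$, so $\mathbb E_tg_\infty(Y_i)\ge g_\infty(x_i)$.

Set $g(x)=g_\infty(x)-K\log_+(x/M)$. Since

$$\log_+(y/M)-\log_+(x/M)\le\frac{(y-x)_+}{x\vee M},$$

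we get $\mathbb E_tg(Y_i)\ge g(x_i)-K\sup_{x\ge M}\sigma(x)/x$. The slope varies by at most $a/K+K/M$ on intervals of length $a$. Take $K$ large and then $M$ large.

In both cases, put $V=N-\mu_{\max}(g(x_1)+g(x_2))$. Let $\xi_t$ be $V(t+1)-V(t)$ plus the number of abandonments in the slot. Since $g$ is bounded, $\mathbb E_t\xi_t^2$ is bounded uniformly in the state and in $\bar T$.

**At the bulletin.** By (3) and Chebyshev's inequality, we can choose $M'\ge2M$ so that, when $L\ge M'$, the event in Lemma 2(a) fails with probability at most $\zeta/(2g(M))$. On that event, $V$ does not change.

When $L<M'$, the event in Lemma 2(b) has the same failure bound for all sufficiently large $N$. On it, $g(x_1)+g(x_2)$ changes from $g(M)+g(L)$ to $g(M)+g(Z)\ge g(M)+g(Y_s)$.

For large $N$, the bulletin thus contributes at most $2\mu_{\max}\zeta$ to $\mathbb E_t\xi_t$.

**Within the slot.** For $\varphi_i(q)=q-\mu_{\max}g(q/\mu_i)$, equation (6) gives

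$$\mathcal A_i\varphi_i(q)\le-\varepsilon\mu_i+\varepsilon\mu_{\max}\mathbf 1\{q/\mu_i<M+a\}+\mu_{\max}\zeta.$$

This also holds at $q=0$, where the left side is nonpositive and the right side is nonnegative. Abandonments affect $\xi_t$ only through $g$, and add at most $2\mu_{\max}(M+a)/\bar T$ to its drift rate.

While $N\ge\mu(M+a)$, at most one of the two indicators equals one. Let $\pi$ be the conditional probability that $N$ falls below this value during the slot. Dynkin's formula gives

$$\mathbb E_t\xi_t\le2\mu_{\max}\zeta+\Delta\Big(-\varepsilon\mu_{\min}+\varepsilon\mu_{\max}\pi+2\mu_{\max}\zeta+\frac{2\mu_{\max}(M+a)}{\bar T}\Big).$$

Choose $\zeta$ to be a small multiple of $\varepsilon$, and then choose a large $T_0$. Uniformly in $\bar T\ge T_0$, we have $\pi\to0$ as $N\to\infty$, because each patience clock independently survives the slot with probability at least $e^{-\Delta/T_0}$. Hence $\mathbb E_t\xi_t\le-\varepsilon\mu_{\min}\Delta/2$ for $N$ above some $N_0$, and Lemma 3 bounds $\bar N$.

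For $\bar T<T_0$, we have $\bar N\le\mu T_0$ directly. Finally, the expected number of abandonments in slot $t$ is at most $\Delta(\mathbb EN(t)+\mu\Delta)/\bar T$. ∎

### Proof of Theorem II.3

Under any feed, $N$ dominates the M/M/1 queue driven by all arrivals and all opportunities. Hence $\bar N\ge\rho/\varepsilon$.

**Markov feed.** Use the preceding proof under condition 1, with $\sigma\equiv1$. The events of Lemma 2 hold surely, so we can take $M$, $M'=2M$ and $N_0$ of order $1/\varepsilon$. For $N\ge N_0$, a bulletin changes $V$ by at most $\mu_{\max}a$. Since $V$ is also Lipschitz uniformly in $\varepsilon$, we have $J=O(1)$. Lemma 3 gives $\bar N=O(1/\varepsilon)$.

**Mini-batch estimates.** From here on, $c,C$ and implied constants depend only on $\mu_1,\mu_2,\Delta,\beta$ and the exponent $\gamma$ below, unless stated otherwise. Formulas (9)–(11) hold for either labeling $(s,\ell)$ of the queues.

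For $x=x_s>0$, the estimate $Y_s$ is gamma distributed with mean $x$ and scale $\vartheta\le a/\beta$. The gamma tail bound $\Pr\{|Y_s-x|\ge y\}\le2e^{-y^2/(2\vartheta(x+y))}$ [15, §2.4] gives

$$\Pr\{|Y_s-x|\ge y\}\le2e^{-cy}\qquad(y\ge x/2). \tag{9}$$

Gamma moments and $0<Z-Y_s\le a$ give

$$\mathbb E_t(Z-x)^2=\frac{x}{\beta\mu_s}+O(1+\sqrt x),\qquad \mathbb E_t|Z-x|^3=O(1+x^{3/2}). \tag{10}$$

Both formulas also hold at $x=0$.

Put $\kappa(x)=\mathbb E_tZ-x\in(0,a]$. The density of $\mu_\ell Y_s$ is unimodal, and its maximum tends to zero as $x\to\infty$. The density of its fractional part differs from one by at most twice that maximum. Hence $\kappa(x)\to1/(2\mu_\ell)$.

**An expansion.** For $0<\gamma<1$ and $K\ge1$, define

$$p(x)=\int_0^x(1+u/K)^{-\gamma}du,\qquad w(x)=-xp''(x)=\frac{\gamma x\,p'(x)}{x+K},\qquad G_i=p-\frac{w}{2\beta\mu_i}.$$

Then $0\le w\le p'\le1$, and

$$|p''|+|w'|\le \frac{Cp'}{x+K},\qquad |p'''|+|w''|\le \frac{Cp'}{(x+K)^2}.$$

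Let $r(x)=p'(x)/\sqrt{x+K}$. Expanding $p$ to second order and using (10) gives

$$\mathbb E_tp(Z)-p(x)=\kappa(x)p'(x)-\frac{w(x)}{2\beta\mu_s}+O(r(x)),\qquad \mathbb E_tw(Z)-w(x)=O(r(x)).$$

To bound the remainders on $\{Z\ge x/2\}$, use $p'(u)\le2p'(x)$ and $u+K\ge(x+K)/2$ for $u\ge x/2$. By (9), the complement contributes at most $CK^{-1}(1+x)^3e^{-cx}$. This is $O(r(x))$ because $r(x)\ge K^{-1/2}(1+x)^{-3/2}$.

Combining the two expansions gives, uniformly in $K$ and $x$,

$$\mathbb E_tG_\ell(Z)-G_s(x)=p'(x)\Big[\kappa(x)-\frac{\gamma}{2\beta\mu_\ell}\,\frac{x}{x+K}+O\big((x+K)^{-1/2}\big)\Big]. \tag{11}$$

**Upper bound.** Fix $\gamma<\min(1,\beta)$. For all large $K$, the bracket in (11) is at least some $c_0>0$ independent of $K$ and $x$. For large $x$, this follows from $\kappa(x)\to1/(2\mu_\ell)$. For the finitely many remaining values of $x$, it follows from $\kappa(x)>0$.

For $M\ge1$, put $\delta=p'(M)$ and

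$$g_i(x)=\int_0^x(p'(u)-\delta)_+du+\frac{1-w(x\wedge M)}{2\beta\mu_i},\qquad V=N-2\mu_{\max}\sum_ig_i(x_i).$$

Each $g_i$ is constant beyond $M$ and satisfies $0\le g_i\le CM$. Moreover,

$$g_i=G_i-\psi+\frac1{2\beta\mu_i}+O(\delta),\qquad\text{where }\psi(x)=\int_0^x\min(p'(u),\delta)\,du.$$

Since $\psi$ is concave with slope at most $\delta$, we have $\mathbb E_t\psi(Z)-\psi(x)\le a\delta$.

*At the bulletin.* Apply Lemma 2 with $M'=2M$ and $N\ge N_0:=2C_1M$. By (9), the relevant event fails with probability at most $Ce^{-cM}$. Failure therefore costs at most $CMe^{-cM}\le C\delta$ in expectation.

On the event in (a), $V$ does not change and $p'(L)\le\delta$. On the event in (b), $\sum_i g_i(x_i)$ increases by

$$g_\ell(Z)-g_\ell(M)+g_s(M)-g_s(L)=G_\ell(Z)-G_s(L)-\psi(Z)+\psi(L)+O(\delta).$$

Using (11) in case (b), we obtain in both cases

$$\mathbb E_t(V^+-V)\le-2\mu_{\max}c_0\,p'(L)+C\delta. \tag{12}$$

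*Within the slot.* Take $K$ large and $\delta$ small. Then $|g_i'|\le2p'$, and $g_i'\ge1/2$ on $[0,a]$. Within distance $a$ of $x$, the slope $g_i'$ varies by at most $Cp'(x)/K$, including its jump at $M$. For $\varphi_i(q)=q-2\mu_{\max}g_i(q/\mu_i)$, equation (6) and $\mathcal A_i\varphi_i(0)\le0$ give

$$\mathcal A_i\varphi_i(q)\le-\varepsilon\mu_i+C(\varepsilon+K^{-1})\,p'(q/\mu_i)\qquad(q\ge0).$$

By (5) and (9), $\mathbb E_tp'(L^+)\le Cp'(L)$. Also $p'(x-y)\le(1+y)p'(x)$ for $0\le y\le x$, and each opportunity lowers $x_i$ by at most $a$. So $\mathbb E_tp'(x_i)\le Cp'(L)$ at every instant of the slot, where $L$ still denotes the level before the bulletin. Adding (12), we get

$$\mathbb E_tV(t+1)-V(t)\le-\varepsilon\mu\Delta+C\delta-\big[2\mu_{\max}c_0-C(\varepsilon+K^{-1})\big]p'(L).$$

Fix $K$ large and choose $M$ so that $\delta$ is a small fixed multiple of $\varepsilon$. For small $\varepsilon$, the drift is at most $-\varepsilon\mu\Delta/2$, and $M=\Theta(\varepsilon^{-1/\gamma})$. Constants may now depend on $K$.

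*Second moment.* The slot contributes $O(1)$ to the second moment of the increment of $V$, since $V$ is Lipschitz. The failure events contribute $O(M^2e^{-cM})$. In case (b), $L<2M$, and (9), (10) and $|g_i'|\le2p'$ bound the contribution by

$$C+Cp'(L)^2(1+L)\le CM^{1-\gamma}.$$

Lemma 3 now gives

$$\bar N\le CM+CM^{1-\gamma}/\varepsilon=O(\varepsilon^{-1/\gamma}).$$

Letting $\gamma\uparrow\min(1,\beta)$ proves the upper bound.

**Lower bound.** Only $\beta<1$ remains. The chain $(Q_1,Q_2)$ at bulletin times is irreducible and aperiodic. For small $\varepsilon$, the upper bound shows that it has a stationary law, under which $\mathbb EN\le\bar N<\infty$. We work under this law.

The expected waste per slot is then $\varepsilon\mu\Delta$. So each server has expected idle time $O(\varepsilon)$ per slot, and Lemma 1 gives $\Pr\{L\le x_*\}=O(\varepsilon)$ for each fixed $x_*$.

Fix $\gamma\in(\beta,1)$ and put $C_0=a+2a/\beta$. Fix $K\ge C_0$ so large that each $G_i$ is concave with $p'/2\le G_i'\le2p'$. Since $|G_1-G_2|\le ap'/(2\beta)$, either labeling satisfies

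$$G_s(y+a)\le G_\ell(y+C_0)\qquad(y\ge0). \tag{13}$$

Put $F=\min_iG_i(x_i)$. Now let $s$ denote a queue attaining this minimum, and let $i$ be the non-advertised queue.

If $i=\ell$, then $G_i(x_i^+)\le G_\ell(Z)$. If $i=s$, then $Y_\ell\le Y_s$, and (5) and (13) give $G_i(x_i^+)\le G_\ell(Y_\ell+C_0)$. In both cases,

$$G_i(x_i^+)\le G_\ell(Z)+2C_0\,p'(Z)\,\mathbf 1\{Y_\ell\le Y_s<Y_\ell+C_0\}.$$

The two estimates are conditionally independent, and the maximal density of $Y_s$ tends to zero as $x_s\to\infty$. Together with (9), this shows that the last term has conditional mean $o(p'(x_s))$, uniformly in $x_\ell$.

The bracket in (11) tends to $(1-\gamma/\beta)/(2\mu_\ell)<0$. Hence, for some $x_*$ independent of $\varepsilon$,

$$\mathbb E_tG_i(x_i^+)-F\le-c\,p'(x_s)+C\,\mathbf 1\{x_s\le x_*\}.$$

By (6) and concavity, the drift of $G_i(x_i)$ within the slot is nonpositive while queue $i$ is busy. It is at most 2 while that queue is empty. Using $F(t+1)\le G_i(x_i(t+1))$, stationarity and $L\le x_s$, we obtain

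$$c\,\mathbb Ep'(x_s)\le C\Pr\{L\le x_*\}+O(\varepsilon)=O(\varepsilon).$$

Finally, $p'$ is convex and decreasing, and $x_s\le aN$. Jensen's inequality gives $(1+a\bar N/K)^{-\gamma}=O(\varepsilon)$, so $\bar N=\Omega(\varepsilon^{-1/\gamma})$. Let $\gamma\downarrow\beta$. ∎
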